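# Exact Capacity Region of Regular Binary-Input Broadcast Channels with Confidential Messages under Small Uncertainty of the Main Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of the compound *broadcast channel with confidential messages* (BCC) is continuous in the uncertainty set, but in general only a multi-letter description of it is known. We ask whether the region can be computed exactly once the uncertainty set is small. We assume a binary input, a known channel to the non-legitimate receiver, and a finite uncertainty set for the other channel. For almost every nominal channel with positive secrecy capacity, we obtain a single-letter capacity region for all uncertainty sets in a neighborhood of that channel. The code embeds the optimal prefix channels of all states in one random walk. It can strictly outperform a common prefix channel for arbitrarily small uncertainty. For ternary inputs the corresponding region need not be achievable.

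## I. Introduction

Wyner [1] showed that channel noise can keep a message secret. Csiszár and Körner [2] added a common message and determined the capacity region of the resulting BCC. Their encoder uses a *prefix channel*, i.e., artificial noise tuned to the channels of both receivers.

Such tuning requires channel state information. In a *compound channel*, the users know only a set that contains the channel, and different members of this set call for different prefix channels. Schaefer and Boche [3] gave an achievable region for the compound BCC that uses one prefix channel for all states, together with a multi-letter capacity formula. See [4], [5] for the case without a common message. Grigorescu, Boche, Schaefer and Poor [6] proved that the capacity region is continuous in the uncertainty set. Hence a small uncertainty set around a nominal channel causes a small rate loss.

In this work we ask whether this loss can be determined *exactly*. Does a nominal channel have a whole neighborhood in which the compound capacity region is single-letter? If so, is one prefix channel enough there?

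The closest earlier work is by Chia and El Gamal [7]. For two legitimate receivers and one eavesdropper, they used indirect decoding [8] and Marton coding to improve on a common prefix channel. They proved optimality for reversely degraded product channels, first solved in [9], and for receivers that are less noisy than the eavesdropper. Our capacity results assume no such ordering.

We consider binary inputs, a known channel to the non-legitimate receiver, and any finite number of states. We first show that a single code can give every state its own optimal prefix channel (Theorem 1). Our main contribution is that the resulting region is the capacity region in a neighborhood of almost every channel with positive secrecy capacity (Theorem 2). The neighborhood does not depend on the number of states. The region of [3] can be strictly smaller, however small the uncertainty is. In the same setting, but without a smallness assumption, we determine the secrecy capacity for symmetric channels with an erasure eavesdropper, and the secrecy capacity under a stealth constraint.

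Section II introduces the model. Section III contains the code and the capacity results. Section IV discusses larger input alphabets.

*Notation:* Logarithms are to the base 2 and $H_2$ is the binary entropy. The lower convex and upper concave envelopes of a function $f$ on $[0,1]$ are $\check f$ and $\hat f$. For binary $X$ we write $\pi_U=\Pr(X=1\mid U)$. Further, $B_A=(B_j)_{j\in A}$ and $B^j=(B_1,\dots,B_j)$.

## II. Compound Broadcast Channel with Confidential Messages

Let $\mathcal Y$ and $\mathcal Z$ be the finite output alphabets of receivers 1 and 2. Except in Section IV, the input alphabet is $\{0,1\}$.

**Definition 1.** A *compound broadcast channel with known second channel* is a family $\mathfrak W=\{(W_s,V):s\in\mathcal S\}$ of memoryless channel pairs, with $\mathcal S$ finite. The outputs are denoted by $Y_s$ and $Z$. The state is fixed during transmission and unknown to the users.

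As in [6], the distance between two channels is
$$d(W,W')=\max_x\sum_y|W(y|x)-W'(y|x)|.$$

### A. Codes for Compound Broadcast Channels

The common message $M_0$ and the confidential message $M_1$ are independent and uniform. A code of length $n$ consists of a stochastic encoder, a decoder of $(M_0,M_1)$ from $Y_s^n$, and a decoder of $M_0$ from $Z^n$. None of these depends on $s$.

**Definition 2.** A pair $(R_0,R_1)\in\mathbb R_+^2$ is *achievable* if there are codes of asymptotic rates at least $R_0$ and $R_1$ for which $I(M_1;Z^n)\to0$ and the average error probabilities vanish for every $s$. The *capacity region* $\mathcal C(\mathfrak W)$ is the closed set of all achievable pairs. Its largest confidential rate is the *secrecy capacity* $C_S(\mathfrak W)$.

### B. Capacity Results

In our setting the known achievable region reads as follows.

**Lemma 1** ([3]; see [6, Lemma 1]). *For every Markov chain $U-T-X-(Y_s,Z)$, all pairs in $\mathbb R_+^2$ with*
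$$R_0\le\min_s\min\{I(U;Y_s),I(U;Z)\},\qquad R_1\le\min_s I(T;Y_s|U)-I(T;Z|U)$$
*are achievable.*

We use the geometric description of prefix channels; see, e.g., [10]. Let $i_W(q)$ be the mutual information across $W$ when $\Pr(X=1)=q$. With $w_y(q)=(1-q)W(y|0)+qW(y|1)$, and omitting outputs that never occur,
$$-i_W''(q)\ln2=\sum_y\frac{(w_y')^2}{w_y(q)}.\tag{1}$$
Put $f_W=i_W-i_V$. If $\Pr(X=1)=p$, then $I(T;Y)-I(T;Z)=f_W(p)-\mathbb Ef_W(\pi_T)$. Every finitely supported law on $[0,1]$ with mean $p$ is the law of some $\pi_T$. The best prefix channel therefore yields
$$\Gamma_W(p):=\max_{T}\,[I(T;Y)-I(T;Z)]=f_W(p)-\check f_W(p).\tag{2}$$
The maximum is attained with $\pi_T\in\{a,b\}$ for some $a\le p\le b$.

The function $\Gamma_W$ is continuous, non-negative, and zero at $0$ and $1$. On an interval in whose interior $\Gamma_W>0$, the envelope $\check f_W$ is affine, so $\Gamma_W''=f_W''$ there. By [2], the secrecy capacity of a single pair is $C_S(W,V)=\max_p\Gamma_W(p)$. We abbreviate $\Gamma_s=\Gamma_{W_s}$.

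**Definition 3.** The region $\mathcal R(\mathfrak W)$ consists of all $(R_0,R_1)\in\mathbb R_+^2$ such that, for some $P_{UX}$ and all $s\in\mathcal S$,
$$\begin{aligned}
R_0&\le I(U;Z),\\
R_1&\le\mathbb E\Gamma_s(\pi_U),\\
R_0+R_1&\le I(U;Y_s)+\mathbb E\Gamma_s(\pi_U).
\end{aligned}\tag{3}$$
The region $\hat{\mathcal R}(\mathfrak W)$ is defined in the same way with $\hat\Gamma_s$ in place of $\Gamma_s$.

*Remark 1.* We have $\mathbb E\Gamma_s(\pi_U)=\max_{T_s}[I(T_s;Y_s|U)-I(T_s;Z|U)]$, so $\mathcal R(\mathfrak W)$ contains the region of Lemma 1. The bounds depend on $\pi_U$ only through the means of $2|\mathcal S|+2$ continuous functions. By the support lemma [11], $|\mathcal U|\le2|\mathcal S|+2$ suffices, and both regions are compact.

## III. Capacity Region for Small Uncertainty Sets

We first construct the code and prove an outer bound. We then show that the two bounds meet for small uncertainty sets.

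### A. One Code for All Prefix Channels

The following lemma realizes all optimal prefix channels by stopping one martingale at different times. This is a discrete form of Skorokhod's embedding by exit times of intervals; see [12].

**Lemma 2.** *Let $P_{UX}$ be given. There are independent bits $B_1,\dots,B_k$, independent of $U$, a representation $X=\chi(U,B^k)$, and sets $A_s\subseteq\{1,\dots,k\}$ with the following property. With $r_j=I(B_j;Z|U,B^{j-1})$, every $s\in\mathcal S$ satisfies*
$$I(B_{A_s};Y_s|U)-\sum_{j\in A_s}r_j=\mathbb E\Gamma_s(\pi_U).\tag{4}$$

*Proof.* Fix $u$ and put $p=\Pr(X=1|U=u)$. For each $s$ choose points $a_s\le p\le b_s$ attaining (2), with $a_s=b_s=p$ if $\Gamma_s(p)=0$. Call $0,p,1$ and all $a_s,b_s$ *grid points*.

We build a binary tree whose nodes $\nu$ carry grid points $p_\nu$ as labels. The root has label $p$, and nodes labeled $0$ or $1$ are leaves. For any other node $\nu$, let $[l,h]\subset(0,1)$ be the smallest interval containing the labels on the path from the root to $\nu$. The children of $\nu$ are labeled by the largest grid point below $l$ and the smallest grid point above $h$. Each step adds exactly one grid point to $[l,h]$. Thus the tree is finite, and every grid point of $[l,h]$ occurs on the path.

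Build such a tree for every $u$. Give each inner node $\nu$ an independent bit $B_\nu$ that selects a child, with probabilities chosen so that the mean label of the selected child is $p_\nu$. Start at the root belonging to $U$, follow the bits, and let $X$ be the label of the leaf reached. The labels form a martingale, so $(U,X)$ has the required law.

Call a set $A$ of inner nodes *closed* if it contains all ancestors of its members. Let $\nu(A)$ be the first node of the walk outside $A$. This node is a function of $(U,B_A)$, and the rest of the walk uses only bits outside $A$. Hence
$$\Pr(X=1|U,B_A)=p_{\nu(A)}.\tag{5}$$
Define
$$\Delta_\nu=\Pr(\text{the walk visits }\nu)\,\big[i_V(p_\nu)-\mathbb E\,i_V(p_{\nu'})\big],$$
where $\nu'$ is the child selected by $B_\nu$. Telescoping along the walk gives, for every closed $A$,
$$I(B_A;Z|U)=\mathbb E\big[i_V(\pi_U)-i_V(p_{\nu(A)})\big]=\sum_{\nu\in A}\Delta_\nu.\tag{6}$$
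Number the inner nodes so that ancestors come first. Every set $\{1,\dots,j\}$ is then closed, and (6) yields $r_j=\Delta_j$.

In each tree, let $A_s$ contain the inner nodes whose path from the root, including the node itself, has no label in $\{a_s,b_s\}$. This set is closed. Since no grid point is skipped, the walk meets $a_s$ or $b_s$ at or before its leaf. Given $U=u$, the label $p_{\nu(A_s)}$ therefore lies in $\{a_s,b_s\}$ and has mean $p$. By (5),
$$I(B_{A_s};Y_s|U)-I(B_{A_s};Z|U)=\mathbb E\Gamma_s(\pi_U).$$
Together with (6), this proves (4). ∎

We now give each bit its own codebook. A similar product of codebooks is used in [9] for physically parallel channels. Decoding is indirect, as in [7], [8], and the secrecy estimate follows the resolvability arguments of [13], [14].

**Theorem 1.** *Every binary-input $\mathfrak W$ as in Definition 1 satisfies*
$$\mathcal R(\mathfrak W)\subseteq\mathcal C(\mathfrak W)\subseteq\hat{\mathcal R}(\mathfrak W).$$

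*Proof.*

*1) Code.* Fix $P_{UX}$, apply Lemma 2, and let $\eta>0$. For each $m_0$ draw $u^n(m_0)$ i.i.d. from $P_U$. For each message pair $m=(m_0,m_1)$, each $j$, and each $1\le l_j\le K_j:=\lceil2^{n(r_j+\eta)}\rceil$, draw $b_j^n(m,l_j)$ i.i.d. from $P_{B_j}$. All draws are independent. The encoder chooses $l_1,\dots,l_k$ independently and uniformly, and applies $\chi$ letter by letter.

*2) Reliability.* Receiver 2 decodes $u^n(m_0)$ by joint typicality. Receiver 1 looks for the unique $m$ for which there are a state $s$ and indices $(l_j)_{j\in A_s}$ making
$$\big(u^n(m_0),(b_j^n(m,l_j))_{j\in A_s},y^n\big)$$
typical for $P_{UB_{A_s}Y_s}$.

Averaged over codebooks, the transmitted sequences are i.i.d., so the true message passes the test of the true state with probability tending to one. The packing lemma [11, Lemma 3.1] allows an arbitrary output distribution and thus applies to every tested state. With a small enough typicality parameter, the error probabilities vanish if, for all $s$,
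$$\begin{aligned}
R_0&<I(U;Z),\\
R_1+\textstyle\sum_{j\in A_s}(r_j+\eta)&<I(B_{A_s};Y_s|U),\\
R_0+R_1+\textstyle\sum_{j\in A_s}(r_j+\eta)&<I(U,B_{A_s};Y_s).
\end{aligned}$$
For a zero rate we use a single message. The second condition is then unnecessary if $R_1=0$, and the other two are unnecessary if $R_0=0$. By (4), a pair satisfying (3) meets the remaining conditions after its positive rates are slightly reduced and $\eta$ is chosen small.

*3) Secrecy.* Fix $m$ and let
$$D_m=D\big(P_{Z^n|m}\,\big\|\,P^n_{Z|U}(\cdot|u^n(m_0))\big).$$
The law $P_{Z^n|m}$ is an average over index tuples $l'$. Group these by the set $A$ of coordinates in which they agree with the transmitted tuple. A fraction of at most $\prod_{j\in A}K_j^{-1}$ belongs to the group $A$. Averaging the likelihood of such a tuple over the codewords that were not sent gives $P^n_{Z|UB_A}$. By Jensen's inequality,
$$\mathbb ED_m\le\mathbb E\log\Big(1+\sum_{A\ne\emptyset}\prod_{j\in A}K_j^{-1}\prod_{i=1}^n\Lambda_{A,i}\Big),$$
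where, for each $A$, the $\Lambda_{A,i}$ are i.i.d. copies of $\Lambda_A=P(Z|U,B_A)/P(Z|U)$. For $0<\rho\le1$ and $x_A\ge0$ we have $\ln(1+\sum x_A)\le\rho^{-1}\sum x_A^\rho$. Hence
$$\mathbb ED_m\le\frac1{\rho\ln2}\sum_{A\ne\emptyset}\Big(2^{-\rho\sum_{j\in A}(r_j+\eta)}\,\mathbb E\Lambda_A^\rho\Big)^n.\tag{7}$$
As $\rho\to0$, the quantity $\rho^{-1}\log\mathbb E\Lambda_A^\rho$ tends to $I(B_A;Z|U)$. By the chain rule and the independence of the bits, this is at most $\sum_{j\in A}r_j$. So (7) decays exponentially for small $\rho$.

Finally, $I(M_1;Z^n)\le I(M_1;Z^n|M_0)$, which is at most the average of $D_m$ over $m$. Some sequence of codebooks therefore has vanishing leakage and vanishing error in all states.

*4) Converse.* Fix $s$, write $Y=Y_s$, and put
$$U_i=(M_0,Z_{i+1}^n),\qquad Q_i=(U_i,Y^{i-1}),\qquad T_i=(Q_i,M_1).$$
Then $T_i-X_i-(Y_i,Z_i)$ is a Markov chain. We use the telescoping identity
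$$H(Y^n|M')-H(Z^n|M')=\sum_i\big[H(Y_i|M',Y^{i-1},Z_{i+1}^n)-H(Z_i|M',Y^{i-1},Z_{i+1}^n)\big]\tag{8}$$
for $M'=M_0$ and $M'=(M_0,M_1)$. Secrecy and Fano's inequality give $I(M_1;Z^n|M_0)=o(n)$. Up to $o(n)$ terms, we obtain $nR_0\le\sum_iI(U_i;Z_i)$ and
$$\begin{aligned}
nR_1&\le I(M_1;Y^n|M_0)-I(M_1;Z^n|M_0)\\
&=\sum_i[I(T_i;Y_i|Q_i)-I(T_i;Z_i|Q_i)]\\
&\le\sum_i\mathbb E\Gamma_s(\pi_{Q_i})\le\sum_i\mathbb E\hat\Gamma_s(\pi_{U_i}).
\end{aligned}$$
Here the posteriors refer to $X_i$, and the last step is Jensen's inequality. Likewise,
$$\begin{aligned}
n(R_0+R_1)&\le I(M_0,M_1;Y^n)-I(M_1;Z^n|M_0)\\
&\le\sum_i[H(Y_i)-H(Z_i|U_i)-H(Y_i|T_i)+H(Z_i|T_i)]\\
&\le\sum_i[I(U_i;Y_i)+\mathbb E\Gamma_s(\pi_{U_i})].
\end{aligned}$$
The law of $(U_i,X_i)$ does not depend on $s$. Take $U=(J,U_J)$ and $X=X_J$ with a uniform time index $J$. Since $\Gamma_s\le\hat\Gamma_s$ and $\hat{\mathcal R}(\mathfrak W)$ is closed, the claim follows. ∎

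*Remark 2.* For two states and weak secrecy, the rate $\min_s\mathbb E\Gamma_s(\pi_U)$ also follows by inserting our stopped walks into [7, Theorem 1]. Take $Q=U$, $V_0=(U,\nu(A_1\cap A_2))$ and $V_s=\nu(A_s)$ there. The constraint of that theorem holds because, for each value of $V_0$, one of $V_1,V_2$ is constant.

### B. Regular Channels

**Definition 4.** A pair $(W,V)$ is *regular* if all entries of $W$ are positive and there are $p^*\in(0,1)$ and $\kappa>0$ with
$$\Gamma_W(q)\le\Gamma_W(p^*)-\kappa(q-p^*)^2\quad\text{for all }q\in[0,1].\tag{9}$$

The right-hand side of (9) is concave, so it also bounds $\hat\Gamma_W$.

**Lemma 3.** *If $\{q\in(0,1):f_W''(q)<0\}$ is a non-empty interval, then (9) holds for some $p^*$ and $\kappa>0$.*

*Proof.* Let $(c,d)$ be this interval. Then $\Gamma_W>0$ on $(c,d)$. Every component of $\{\Gamma_W>0\}$ meets $(c,d)$, since otherwise $\Gamma_W$ would be convex on it and zero at both ends. So there is only one component, $(a,b)\supseteq(c,d)$.

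If $a<c$, then $\Gamma_W$ is convex on $[a,c]$ with $\Gamma_W(a)=0<\Gamma_W(c)$. Thus $\Gamma_W'(c)>0$ and $[a,c]$ contains no maximizer. The same holds for $[d,b]$. Since $\Gamma_W''<0$ on $(c,d)$, the maximizer $p^*$ is unique and $\Gamma_W''(p^*)<0$. Compactness gives (9). ∎

**Lemma 4.** *Let $|\mathcal Y|,|\mathcal Z|\ge2$. Lebesgue-almost every binary-input pair $(W,V)$ with $C_S(W,V)>0$ is regular.*

*Proof.* See the Appendix. ∎

Let $W$ have positive entries, and put $\delta(W')=\max_q|i_{W'}''(q)-i_W''(q)|$ for $W'$ near $W$. By (1), $\delta(W')\to0$ as $W'\to W$. A variable in $[0,1]$ with mean $q$ has variance at most $q(1-q)$. Taylor's formula in (2) and the concavity of $q(1-q)$ therefore give
$$|\Gamma_{W'}(q)-\Gamma_W(q)|\le\delta(W')\,q(1-q),\qquad|\hat\Gamma_{W'}(q)-\hat\Gamma_W(q)|\le\delta(W')\,q(1-q).\tag{10}$$
Also $0\le\hat\Gamma_W\le i_W$, so $\hat\Gamma_W$ has finite one-sided derivatives at $0$ and $1$.

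The next lemma identifies points near which $\Gamma$ and $\hat\Gamma$ agree even after a perturbation.

**Lemma 5.** *Let $W$ have positive entries and let $p\in[0,1]$. Suppose that, for some $\sigma\in\mathbb R$ and $\kappa>0$,*
$$\hat\Gamma_W(q)\le\hat\Gamma_W(p)+\sigma(q-p)-\kappa(q-p)^2\quad\text{for all }q\in[0,1],\tag{11}$$
*where $\sigma=\hat\Gamma_W'(p)$ is required if $p\in\{0,1\}$. If $W_k\to W$ and $p_k\to p$, then $\Gamma_{W_k}(p_k)=\hat\Gamma_{W_k}(p_k)$ for all large $k$.*

*Proof.* Write $f=f_W$, $\Gamma=\Gamma_W$ and $\Gamma_k=\Gamma_{W_k}$. We first show that $\Gamma(p)=\hat\Gamma(p)$ and $\Gamma'(p)=\sigma$. We also find a closed interval $N$, a neighborhood of $p$ in $[0,1]$, on which $f$ is $C^2$ and $\Gamma(q)\ge cq(1-q)$ for some $c>0$.

Let $0<p<1$. We have $\hat\Gamma(p)=\mathbb E\Gamma(\pi)$ for some $\pi$ with mean $p$. Averaging (11) over $\pi$ forces $\operatorname{Var}\pi=0$, so $\Gamma(p)=\hat\Gamma(p)$. Averaging (11) over a $\{0,1\}$-valued variable with mean $p$ gives $\Gamma(p)\ge\kappa p(1-p)$. Hence $\Gamma$ is positive and smooth near $p$, and (11) gives $\Gamma'(p)=\sigma$.

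Let $p=0$; the case $p=1$ is symmetric. Here $\sigma=\sup_{q>0}\Gamma(q)/q$, while (11) gives $0\le\Gamma(q)/q\le\sigma-\kappa q$. Therefore
$$\limsup_{q\to0}\Gamma(q)/q=\sigma>0.\tag{12}$$
Suppose that $V(z|0)=0<V(z|1)$ for some $z$. By (1), $f$ is then convex near $0$ and $f'(q)\to-\infty$ as $q\to0$. The tangent at any sufficiently small $q$ lies below $f$ on all of $[0,1]$, so $\Gamma$ vanishes near $0$. This contradicts (12). Thus there is no such $z$, and $f$ is $C^2$ near $0$. As $\check f(q)/q$ is monotone, the upper limit in (12) is a limit. This proves the claims for $p=0$.

In both cases $\Gamma''=f''$ on $N$, and (11) implies $f''(p)\le-2\kappa$. Shrink $N$ so that $f''\le-\kappa$ on it. By (10), $\Gamma_k>0$ in the interior of $N$ for large $k$. Hence $\Gamma_k''=f_{W_k}''<0$ on $N$ for large $k$. Both $\Gamma_k\to\Gamma$ and $\Gamma_k''\to\Gamma''$ uniformly on $N$, and so $\Gamma_k'\to\Gamma'$ uniformly there.

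The tangent $\ell_k$ of $\Gamma_k$ at $p_k$ dominates $\Gamma_k$ on $N$ by concavity. It converges to $\Gamma(p)+\sigma(q-p)$, which by (11) exceeds $\Gamma$ by at least a positive constant outside $N$. So for large $k$ we have $\ell_k\ge\Gamma_k$ on $[0,1]$. Then $\ell_k\ge\hat\Gamma_k\ge\Gamma_k$, with equality at $p_k$. ∎

### C. The Capacity Region

**Theorem 2.** *Let $(W,V)$ be a regular binary-input pair. There is an $\epsilon_0>0$ such that every finite family $\mathfrak W=\{(W_s,V):s\in\mathcal S\}$ with $\max_sd(W_s,W)\le\epsilon_0$ satisfies*
$$\mathcal C(\mathfrak W)=\mathcal R(\mathfrak W).$$
*In particular, for $|\mathcal Y|,|\mathcal Z|\ge2$ this holds for almost every $(W,V)$ with positive secrecy capacity.*

*Proof.* By Theorem 1 and Lemma 4, it suffices to show $\hat{\mathcal R}(\mathfrak W)\subseteq\mathcal R(\mathfrak W)$. If the rows of $V$ are equal, then $\Gamma_s=i_{W_s}$ is concave and we are done. So assume they differ. The rows of $W$ differ by (9). By (1), there is then a $\gamma>0$ such that $i_V''\le-2\gamma$ and $i_{W'}''\le-2\gamma$ for all $W'$ near $W$.

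*1) Reduction to weighted sums.* Consider the vector with components $I(U;Z)$, $I(U;Y_s)$ and $\mathbb E\Gamma_s(\pi_U)$, $s\in\mathcal S$. Since $I(U;Z)=i_V(\mathbb E\pi_U)-\mathbb Ei_V(\pi_U)$, and similarly for $Y_s$, each component is concave and weakly continuous in the law of $\pi_U$. The vectors dominated by some vector of this form thus make up a closed convex set. The same holds with $\hat\Gamma_s$.

It suffices to show that these two sets coincide, i.e., that every weighted sum with positive weights has the same maximum on both. After normalization, such a sum for $\hat\Gamma_s$ has the form
$$\mathbb Eg(\pi)+\theta\,[c(\mathbb E\pi)-\mathbb Ec(\pi)],\qquad\theta>0.\tag{13}$$
Here $g$ is a convex combination of the $\hat\Gamma_s$, and $c$ is a convex combination of $i_V$ and the $i_{W_s}$. Thus $g$ is concave, $0\le c\le1$, and $c''\le-2\gamma$. By Remark 1, (13) has a finitely supported maximizer. It is enough to show that, for small $\epsilon_0$, every atom $p$ of such a maximizer satisfies $\Gamma_s(p)=\hat\Gamma_s(p)$ for all $s$.

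Suppose not. Then there are families shrinking to $W$, with data $g_k,c_k,\theta_k$, maximizers $\pi_k$, atoms $p_k$ and members $W_k$, such that
$$\Gamma_{W_k}(p_k)<\hat\Gamma_{W_k}(p_k).\tag{14}$$
In particular, $p_k$ and $m_k=\mathbb E\pi_k$ lie in $(0,1)$. By (10), $|g_k(q)-\hat\Gamma_W(q)|\le\delta_kq(1-q)$ with $\delta_k\to0$. Moving a small mass from $p_k$ to $q$ in (13) shows that
$$p_k\text{ maximizes }g_k+h_k,\qquad h_k(q):=\theta_k\,[c_k'(m_k)q-c_k(q)].\tag{15}$$
Pass to a subsequence along which $p_k\to p$ and one of the following two cases holds.

*2) The case $\theta_k\to0$.* Comparing $\pi_k$ with the constant $p^*$ gives
$$g_k(m_k)\ge\mathbb Eg_k(\pi_k)\ge g_k(p^*)-\theta_k.$$
By (9), $m_k\to p^*$. Concavity gives $|c_k'(m_k)|\le1/\min\{m_k,1-m_k\}$, so $h_k\to0$ uniformly. Then (15) and (9) give $p=p^*$, and (11) holds with $\sigma=0$.

*3) The case $\theta_k\ge\theta_0>0$.* Put $\kappa=\theta_0\gamma$ and $\sigma_k=-h_k'(p_k)$. Since $h_k''\ge2\kappa$, (15) gives
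$$g_k(q)\le g_k(p_k)+\sigma_k(q-p_k)-\kappa(q-p_k)^2\quad\text{for all }q.$$
Taking $q=1$ and $q=0$, we find
$$\hat\Gamma_W'(1)-\delta_k\le-\frac{g_k(p_k)}{1-p_k}\le\sigma_k\le\frac{g_k(p_k)}{p_k}\le\hat\Gamma_W'(0)+\delta_k.$$
Along a subsequence, $\sigma_k\to\sigma\in[\hat\Gamma_W'(1),\hat\Gamma_W'(0)]$, and (11) follows in the limit. If $p=0$, then (11) forces $\sigma\ge\hat\Gamma_W'(0)$, so equality holds. The case $p=1$ is symmetric.

In both cases Lemma 5 contradicts (14). ∎

### D. Large Uncertainty Sets and Comparison with Lemma 1

The next two results need no smallness assumption. We call a binary-input channel *symmetric* if a permutation of its outputs exchanges its two rows.

**Corollary 1.** *If the functions $\Gamma_s$ have a common maximizer, then*
$$C_S(\mathfrak W)=\min_sC_S(W_s,V).$$
*This is the case whenever $V$ is a binary erasure channel and all $W_s$ are symmetric.*

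*Proof.* The first claim follows from Theorem 1, with constant $U$ in the inner bound. If $V$ has erasure probability $\lambda$, then (1) gives
$$-q(1-q)f_W''(q)\ln2=\lambda-\sum_y\frac{W(y|0)W(y|1)}{w_y(q)}.$$
The right-hand side is concave in $q$. So either $f_W$ is convex and $\Gamma_W=0$, or Lemma 3 applies and $\Gamma_W$ has a unique maximizer. For symmetric $W$ we have $\Gamma_W(q)=\Gamma_W(1-q)$, so $1/2$ is a maximizer in both cases. ∎

Effective secrecy [14] also requires stealth: receiver 2 should see a prescribed i.i.d. output. Let $V_p$ be the output law of $V$ for $\Pr(X=1)=p$.

**Corollary 2.** *Let $V$ have distinct rows. Without a common message, and under the requirement $D(P_{M_1Z^n}\|P_{M_1}\times V_p^n)\to0$, the capacity of every binary-input $\mathfrak W$ as in Definition 1 is $\min_s\Gamma_s(p)$.*

*Proof.* Achievability follows from the proof of Theorem 1 with constant $U$, since (7) bounds the required divergence.

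Conversely, the requirement implies $I(M_1;Z^n)\to0$ and $D(P_{Z^n}\|V_p^n)\to0$. Hence $P_{Z_J}\to V_p$, $\Pr(X_J=1)\to p$, and $H(Z^n)=nH(Z_J)+o(n)$. Apply (8) with $M'=M_1$ and put $T=(J,T_J)$. Up to $o(1)$ terms,
$$R_1\le\tfrac1n[I(M_1;Y_s^n)-I(M_1;Z^n)]\le I(T;Y_{s,J})-I(T;Z_J)\le\Gamma_s(p).\qquad∎$$

**Proposition 1.** *There is a regular pair $(W,V)$ such that, for every $\epsilon>0$, some two-state family within distance $\epsilon$ of $W$ has a secrecy capacity strictly larger than the best confidential rate in Lemma 1.*

*Proof.* Let $V$ erase with probability $1/2$. For $t,x\in(0,1)$, let $W_{t,x}$ erase with probability $1-t$ and otherwise act as a binary symmetric channel with crossover probability $(1-x)/2$. Put
$$\phi(z)=1-H_2\Big(\frac{1-z}2\Big)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)\ln2}.$$
With $z=|1-2q|$ we have
$$f_{W_{t,x}}(1/2)-f_{W_{t,x}}(q)=F_{t,x}(z):=t\phi(xz)-\tfrac12\phi(z).$$
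Let $tx^2>1/2$. By the proof of Corollary 1, $(W_{t,x},V)$ is regular with $p^*=1/2$, and its secrecy capacity is $\max_zF_{t,x}(z)>0$. All maximizers $z$ lie in $(0,1)$, because $\phi'(z)\to\infty$ as $z\to1$.

Fix one such channel $W$. A continuous real function is not injective on any open subset of the plane. So there are distinct parameter pairs $(t_1,x_1)$ and $(t_2,x_2)$, arbitrarily close to those of $W$, with the same secrecy capacity $C$. By Corollary 1, the family of these two channels has secrecy capacity $C$.

The best confidential rate in Lemma 1 is attained, by the support lemma. If it were $C$, then $\pi_U=1/2$ almost surely, and $z=|1-2\pi_{UT}|$ would almost surely maximize both $F_{t_1,x_1}$ and $F_{t_2,x_2}$. At such a $z$,
$$t_1\phi(x_1z)=t_2\phi(x_2z),\qquad t_1x_1\phi'(x_1z)=t_2x_2\phi'(x_2z).$$
The power series shows that $y\phi'(y)/\phi(y)$ is strictly increasing on $(0,1)$. Hence $x_1=x_2$ and $t_1=t_2$, a contradiction. ∎

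## IV. Discussion

We asked whether the continuity result of [6] can be sharpened to an exact formula for small uncertainty sets. For a binary input and a known second channel, this is possible around almost every channel with positive secrecy capacity. The optimal code uses one input law $P_{UX}$ and lets the prefix channel depend on the state, although the sender never learns the state.

Lemma 2 relies on the fact that a walk on a line cannot leave an interval without meeting an endpoint. The following example shows that the inner bound itself fails for three input letters. Here $\Gamma_s(P)$ denotes the maximum of $I(T;Y_s)-I(T;Z)$ over all $T$ with $P_X=P$.

**Proposition 2.** *There is a two-state family with ternary input and known second channel for which $C_S(\mathfrak W)<\max_P\min_s\Gamma_s(P)$.*

*Proof.* Let $X\in\{0,1,2\}$ and $Y_s=\mathbf 1\{X=s\}$ for $s=1,2$. An input $x\in\{1,2\}$ gives $Z=x$ with probability $\beta=2^{-10}$, and an erasure otherwise. The input $0$ gives $Z$ uniform on $\{1,2\}$.

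The function $G(P)=H(Y_1|Z)+H(Y_2|Z)$ is concave and invariant under exchanging the letters 1 and 2. Let $G^*$ be its maximum. A symmetric maximizer and the choice $T=Y_s$ show that $\max_P\min_s\Gamma_s(P)\ge G^*/2$.

For $P=(t,\frac{1-t}2,\frac{1-t}2)$ and $r=t/(t+\beta(1-t))$, we have
$$G=2(1-\beta)(1-t)+(t+\beta(1-t))H_2(r),\qquad\frac{dG}{dt}=-2(1-\beta)-\log r+\beta\log(1-r).$$
In particular, $G^*\ge2-2\beta$. The derivative is strictly decreasing, positive at $r=1/4$, and negative at $r=1/2$. Symmetrizing a maximizer preserves $t=P(0)$, so every maximizer has $\beta/3<t/(1-t)<\beta$. Thus $t\ge\beta/4$, and $Z$ is unerased with probability at most $2\beta$. Keeping only the term $x=0$ in $I(X;Z)=\sum_xP(x)D(V(\cdot|x)\|P_Z)$, we see that every maximizer satisfies
$$I(X;Z)\ge\frac\beta4\log\frac1{2\beta}=\frac94\beta.\tag{16}$$

Let $(0,R)$ be achievable, and put $U=(J,Z^{J-1})$ and $X=X_J$. Up to $o(n)$ terms,
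$$nR\le H(Y_s^n|Z^n)\le\sum_iH(Y_{s,i}|Z_i,Z^{i-1})\quad\text{and}\quad nR\le n-H(Y_s^n|M_1).$$
Since $(Y_1^n,Y_2^n)$ determines $X^n$,
$$H(Y_1^n|M_1)+H(Y_2^n|M_1)\ge I(X^n;Z^n|M_1)=nI(X;Z|U)-o(n).$$
Sum over $s$ and take a weak limit point of the laws of $P_{X|U}$. The limiting law satisfies both
$$2R\le\mathbb EG(P_{X|U})\qquad\text{and}\qquad2R\le2-I(X;Z|U).$$
If $2R\ge G^*$, the first bound makes $P_{X|U}$ almost surely a maximizer of $G$. The second bound and (16) then give $2R\le2-\frac94\beta<G^*$, a contradiction. ∎

We have not determined the capacity region for arbitrary binary-input uncertainty sets. We also leave open whether an exact local formula exists when the channel to receiver 2 is uncertain as well.

## Appendix

*Proof of Lemma 4.* Discarding a null set, we assume that both channels have positive entries and distinct rows.

Suppose first that $|\mathcal Y|=|\mathcal Z|=2$. By (1), $-1/(i_W''\ln2)=w_y(1-w_y)/(w_y')^2$ is a quadratic polynomial with leading coefficient $-1$. The same holds for $V$. So $f_W''(q)<0$ is equivalent to an affine inequality in $q$. Its solution set is non-empty when $C_S(W,V)>0$, and Lemma 3 applies.

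Now let $|\mathcal Y|\ge3$. The case $|\mathcal Z|\ge3$ is the same, with $V$ perturbed in place of $W$.

*1) A gradient inequality.* For $\tau=(a,p,b)$ with $0\le a\le p\le b\le1$, let $\pi\in\{a,b\}$ have mean $p$, and put
$$L_\tau(q)=\mathbb E(\pi-q)^+-(p-q)^+.$$
This function depends continuously on $\tau$ and is zero if $p\in\{a,b\}$. Otherwise, with $\alpha=(b-p)/(b-a)$, it equals $\alpha(q-a)$ on $[a,p]$, equals $(1-\alpha)(b-q)$ on $[p,b]$, and is zero elsewhere. For $\omega=(W,V)$, Taylor's formula gives
$$\Phi(\omega,\tau):=f_W(p)-\mathbb Ef_W(\pi)=-\int_0^1f_W''L_\tau\,dq,\qquad C_S(\omega)=\max_\tau\Phi(\omega,\tau).$$

The first and second derivatives of $\Phi$ in $\omega$ are locally bounded, uniformly in $\tau$. Hence $C_S$ is locally a convex function minus a quadratic. By Alexandrov's theorem [15, Sec. 6.4], a convex function has a second-order Taylor expansion almost everywhere.

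Fix a point $\omega$ at which $C_S$ has such an expansion and $C_S(\omega)>0$. Discarding another null set, assume that three of the functions $w_y$, say $w_1,w_2,w_3$, are non-constant with distinct zeros $\zeta_1,\zeta_2,\zeta_3$. These zeros lie outside $[0,1]$.

For some $K$, all small $h$, and all $\tau$,
$$\Phi(\omega,\tau)+\langle\nabla_\omega\Phi(\omega,\tau),h\rangle-K|h|^2\le C_S(\omega+h)\le C_S(\omega)+\langle\nabla C_S(\omega),h\rangle+K|h|^2.$$
Choose $h$ to be a small fixed multiple of $\nabla_\omega\Phi(\omega,\tau)-\nabla C_S(\omega)$. For some $c_1>0$ and all $\tau$, we obtain
$$C_S(\omega)-\Phi(\omega,\tau)\ge c_1|\nabla_\omega\Phi(\omega,\tau)-\nabla C_S(\omega)|^2.\tag{17}$$
Let $\tau^*=(a^*,p^*,b^*)$ be a maximizer. Then $a^*<p^*<b^*$, and (17) gives $\nabla C_S(\omega)=\nabla_\omega\Phi(\omega,\tau^*)$.

*2) The gradient determines four moments.* Perturb $w_y$ in the direction $\xi_y$ for $y=1,2,3$, where the $\xi_y$ are affine functions with sum zero. These directions form a four-dimensional space. By (1), the directional derivative of $\Phi$ is $\frac1{\ln2}\int\psi_\xi L_\tau\,dq$, where
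$$\psi_\xi(q)=\sum_{y=1}^3\Big[\frac{\xi_y'}{q-\zeta_y}-\frac{\xi_y(\zeta_y)}{(q-\zeta_y)^2}\Big].$$
In the expansion at infinity, the coefficients of $q^{-1}$ and $q^{-2}$ are $\sum_y\xi_y'=0$ and $-\sum_y\xi_y(0)=0$. Thus $\psi_\xi=\mu P_\xi$, where $\mu(q)=\prod_{y=1}^3(q-\zeta_y)^{-2}$ and $P_\xi$ is a polynomial of degree at most 3. By uniqueness of partial fractions, the map $\xi\mapsto P_\xi$ is injective, and hence onto these polynomials. So the vector
$$\mathbf m(\tau)=\Big(\int q^j\mu(q)L_\tau(q)\,dq\Big)_{j=0}^3$$
is a fixed linear function of $\nabla_\omega\Phi(\omega,\tau)$.

*3) The moments determine $\tau^*$.* Consider a piecewise continuous function with at most three sign changes. If its four moments against $\mu$ vanish, then it is zero almost everywhere. To see this, integrate it against $\mu$ times a polynomial of degree at most 3 with the same sign pattern.

Each $L_\tau$ has the form $\max\{0,\min\{\ell^-,\ell^+\}\}$ with affine $\ell^\pm$. For two such functions,
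$$\{L_1>L_2\}=\bigcup_{\pm}\big\{\min\{\ell_1^-,\ell_1^+\}>\max\{0,\ell_2^\pm\}\big\}$$
is a union of at most two intervals, and so is $\{L_1<L_2\}$. Thus $L_1-L_2$ has at most three sign changes. Consequently, $\mathbf m(\tau)=\mathbf m(\tau^*)$ implies $L_\tau=L_{\tau^*}$, and hence $\tau=\tau^*$.

The explicit formula for $L_\tau$ extends $\mathbf m$ smoothly to a neighborhood of $\tau^*$ in $\mathbb R^3$. Its derivative in a direction $\dot\tau$ is the moment vector of a function $\dot L$ that is affine on each of $(a^*,p^*)$ and $(p^*,b^*)$ and zero elsewhere. There are no boundary terms, because $L_\tau$ is continuous. The function $\dot L$ has at most three sign changes. It vanishes only if $\dot\alpha=\dot a=\dot b=0$, i.e., only if $\dot\tau=0$. So the derivative of $\mathbf m$ at $\tau^*$ is injective.

By compactness, there is a $c_2>0$ with $|\mathbf m(\tau)-\mathbf m(\tau^*)|\ge c_2|\tau-\tau^*|$ for all $\tau$. Combining this with (17) and step 2 gives
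$$C_S(\omega)-\Phi(\omega,\tau)\ge\kappa|\tau-\tau^*|^2$$
for some $\kappa>0$. Choosing $\tau$ with middle entry $q$ and $\Phi(\omega,\tau)=\Gamma_W(q)$ yields (9). ∎
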